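\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{algorithm}{Algorithm}
\newcommand{\hF}{\widehat F}
\newcommand{\hH}{\widehat H}
\newcommand{\hx}{\hat x}
\newcommand{\hy}{\hat y}

\title{A short proof of identifiability for O1-observable,\\
set controllable Boolean control networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Feng and Cheng showed that an O1-observable Boolean control network (BCN)
is determined by input-output data up to a change of coordinates. In their
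setting the number of state nodes is known, each sample can be divided and
tested repeatedly, and every state is reachable from some sample. This note
proves their theorem without designing any input sequence. Run the network in
parallel with a model that fits the data, and mark in a square matrix the pairs
of states that occur together. Reachability puts at least one mark in each
column, and observability allows at most one in each row. The matrix is
therefore a permutation matrix, and it is the required change of coordinates.
The argument covers single samples, multiple samples and networks without
inputs. Its ingredients are classical in automata theory.
\end{abstract}

\section{Introduction}

Kauffman \cite{Kauffman} introduced Boolean networks (BNs) to describe genes
that switch one another on and off. Adding external signals, such as drugs or
nutrients, gives a Boolean control network (BCN). Through the semi-tensor
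product (STP) of Cheng and his coauthors \cite{CQLbook}, such a network is
encoded by two logical matrices, one for the dynamics and one for the output.

Identification asks for these matrices when only measurements are available.
The case of measured states is treated in \cite{CQL,CZ} and more recently in
\cite{DV}. For hidden states, Cheng and Zhao \cite{CZ} identified a
controllable BCN from one trajectory, using a single input sequence that
separates all states (O3-observability). Wu et al.\ \cite{Wu} studied an
adaptive version of that condition. The weakest of the usual observability
notions, which are surveyed in \cite{Zhang}, is the following.

\begin{definition}[\cite{ZQC}]
A BCN is \emph{O1-observable} if every two different initial states produce
different output sequences $(y(0),y(1),\ldots)$ under some common input
sequence, which may depend on the two states.
\end{definition}

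Wang, Feng and Cheng \cite{WFC} proved that this notion is enough, provided
that samples can be divided and all states can be reached from them. Their
proof chooses an \emph{O1-test}, that is, a separating input sequence for every
pair of states. It then chooses inputs that visit every transition, appends the
whole test at every instant, gathers the responses in data arrays, and matches
the arrays to recover the hidden state sequence. They obtain four theorems, one
for BNs and three for different ways of sampling a BCN.

One may ask whether the hidden states have to be recovered at all in order to
prove these theorems. They do not. This note contains the following.

(1) One short proof (Theorem \ref{main}) gives all four theorems of \cite{WFC}.
It uses no O1-test, covering input sequence or data array, and it relies on no
earlier result. Each of the two hypotheses is used once.

(2) Under the same hypotheses, the identifying input sequences can be fixed in
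advance from the numbers of nodes alone, whereas those of \cite{WFC} are chosen
to suit the unknown network. The fixed family is large, but the same count also
works for the smaller data sets of \cite{WFC} (Proposition \ref{small}).

(3) Both hypotheses are necessary when nothing is known beyond the data and the
numbers of nodes (Proposition \ref{converse}).

The ideas come from automata theory. A BCN is a Moore machine, and the theorem
is a version, with several initial states, of the uniqueness of the minimal
machine due to Moore \cite{Moore} and Nerode \cite{Nerode}. Running two
machines together and cutting out loops are techniques of Rabin and Scott
\cite{RS}, and the relation used below is a bisimulation in the sense of Park
\cite{Park}. Two copies of one BCN are run together in \cite{CLH} to decide
observability. Counting against a known number of states appears in Hennie's
checking experiments \cite{Hennie}; see \cite[Lemma 4.5]{VM} for a recent form.
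Compared with these classical arguments the gain is one of economy only: no
canonical automaton, chain of partitions or family of separating sequences is
built. No new principle is claimed.

Section 2 fixes the notation and the problem. Section 3 gives the proofs,
followed by an algorithm, an example, remarks and a comparison table. Section 4
concludes.

\section{Preliminaries}

\subsection{Semi-tensor product}
The notation follows \cite{CQLbook}.
\begin{itemize}
\item $\delta_p^i$: the $i$th unit vector of $\mathbb R^p$, and
  $\Delta_p=\{\delta_p^1,\ldots,\delta_p^p\}$.
\item $\mathcal L_{p\times q}$: the $p\times q$ matrices with all columns in
  $\Delta_p$.
\item $\delta_p[i_1~\cdots~i_q]$ and $\delta_p(i_1,\ldots,i_q)$: the matrix and
  the sequence formed by $\delta_p^{i_1},\ldots,\delta_p^{i_q}$.
\item $[M]_{i,j}$: the entry of $M$ in row $i$ and column $j$.
\end{itemize}
A BCN with $n\ge1$ state nodes, $m\ge0$ input nodes and $l\ge1$ output nodes
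has the algebraic form
\begin{equation}\label{bcn}
x(t+1)=Fu(t)x(t),\qquad y(t)=Hx(t),
\end{equation}
where $x(t)\in\Delta_{2^n}$, $u(t)\in\Delta_{2^m}$,
$F\in\mathcal L_{2^n\times2^{m+n}}$ and $H\in\mathcal L_{2^l\times2^n}$. The
STP $Fux$ equals the ordinary product $F(u\otimes x)$, and nothing else about
the STP is needed. For $m=0$ there is only one input value, and \eqref{bcn} is
a BN.

\subsection{Problem statement}
There are $k\ge1$ samples, whose unknown initial states $x_1(0),\ldots,x_k(0)$
form a set $P_0$. The case $k=1$ is called \emph{single sample}, and the
general case \emph{multiple samples}. The setting of \cite{WFC} is assumed
throughout.

\begin{assumption}\label{ass}
The numbers $n,m,l$ are known. Each sample can be divided, so that its response
to any finite input sequence, starting from its initial state, can be recorded.
\end{assumption}

An \emph{experiment} $e=(a,v)$ consists of a sample $a$ and a finite, possibly
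empty, input sequence $v$. Its length is that of $v$, and $E_L$ is the set of
experiments of length at most $L$. Write $x(e)$ for the state to which $v$
drives $x_a(0)$, and put $y(e)=Hx(e)$. Continuing $e$ by an input sequence $w$
gives the experiment $ew$, so $x(eu)=Fux(e)$ for a single input $u$. To record
a whole output trajectory is to record $y$ on all prefixes of an experiment.

\begin{definition}
BCN \eqref{bcn} is \emph{set-$P_0$ controllable} if every state equals $x(e)$
for some experiment $e$. It is \emph{controllable} if every state can be driven
to every state.
\end{definition}

A \emph{model} is a pair of logical matrices $(\hF,\hH)$ of the same sizes as
$(F,H)$, together with an initial state $\hx_a(0)$ for each sample. It need not
be observable or controllable. Its state and output after $e$ are $\hx(e)$ and
$\hy(e)$. The model \emph{fits} a set $D$ of experiments if $\hy(e)=y(e)$ for
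all $e\in D$. It is \emph{equivalent} to \eqref{bcn} if some permutation matrix
$G$ satisfies
\begin{equation}\label{equiv}
\hF u(Gx)=G(Fux),\qquad \hH Gx=Hx
\qquad(u\in\Delta_{2^m},\ x\in\Delta_{2^n}).
\end{equation}
In matrix form this reads $\hF=GF(I_{2^m}\otimes G^{\mathrm T})$ and
$\hH=HG^{\mathrm T}$, which is the coordinate transformation of \cite{WFC}.

\begin{definition}\label{ident}
A set $D$ of experiments \emph{identifies} \eqref{bcn} if every model that fits
$D$ is equivalent to \eqref{bcn}. The network is \emph{uniquely identifiable}
if some finite set identifies it.
\end{definition}

There are finitely many models, and the network itself fits its data. So when a
finite set $D$ identifies the network, a search for any fitting model returns
$(F,H)$ up to equivalence.

\section{Identification of BNs and BCNs}

\subsection{Identification of BNs}
The argument is easiest to see without inputs. For the BN
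\begin{equation}\label{bn}
x(t+1)=Fx(t),\qquad y(t)=Hx(t),
\end{equation}
O1-observability is simply called observability. The next result is the case
$m=0$ of Theorem~\ref{main}, whose proof does not depend on it.

\begin{theorem}[Multiple samples]\label{bnthm}
If BN \eqref{bn} is observable and every state lies on the trajectory of some
sample, then the first $4^n$ outputs of each sample identify it.
\end{theorem}

\begin{proof}
Take a model that fits these outputs. The pair $(\hx_a(t),x_a(t))$ evolves
under a fixed map on a set of size $4^n$, so it takes all its values before
time $4^n$. Hence the two outputs agree at all times. Every network state $x$
occurs together with some model state, and that model state produces the same
output sequence as $x$. By observability, no model state occurs with two
network states. Both systems have $2^n$ states, so the pairs that occur are
exactly the pairs $(Gx,x)$ for a permutation matrix $G$. Comparing their
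successors and their outputs gives $\hF G=GF$ and $\hH G=H$.
\end{proof}

\subsection{Identification of BCNs}
With inputs, the network and the model are fed the same input sequence. This
gives the main theorem.

\begin{theorem}[Single sample or multiple samples]\label{main}
Under Assumption \ref{ass}, if BCN \eqref{bcn} is set-$P_0$ controllable and
O1-observable, then it is uniquely identifiable. More precisely, the
experiments of length less than $4^n$ identify it.
\end{theorem}

\begin{proof}
Take a model that fits these experiments. Call a pair of states $(z,x)$
\emph{linked} if it equals $(\hx(e),x(e))$ for some experiment $e$, of any
length. For a linked pair $(z,x)$ and any input $u$,
\begin{equation}\label{link}
(\hF uz,\,Fux)\ \text{is linked},\qquad \hH z=Hx.
\end{equation}
The first claim follows by passing from $e$ to $eu$. For the second, take a
shortest $e$ that produces $(z,x)$. It visits none of the $4^n$ pairs twice, so
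its length is less than $4^n$ and the model fits it.

Put $[G]_{i,j}=1$ if $(\delta_{2^n}^i,\delta_{2^n}^j)$ is linked, and
$[G]_{i,j}=0$ otherwise.

\emph{Each column of $G$ contains at least one $1$.} This is set-$P_0$
controllability.

\emph{Each row of $G$ contains at most one $1$.} Let $(z,x)$ and $(z,\bar x)$
be linked. By \eqref{link}, under every input sequence both $x$ and $\bar x$
produce the outputs that the model produces from $z$. So $x=\bar x$ by
O1-observability.

Since $G$ is square, it is a permutation matrix. The linked pairs are then
exactly the pairs $(Gx,x)$, and \eqref{link} becomes \eqref{equiv}.
\end{proof}

Theorems \ref{bnthm} and \ref{main} contain the theorems of \cite{WFC} on BNs
and on set controllable BCNs. The remaining two are the cases below. The last
theorem of \cite{WFC} names only O1-observability in its statement, and it is
derived there for samples that include all $2^n$ initial states, which is
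case~(ii).

\begin{corollary}\label{cor}
Under Assumption \ref{ass}, an O1-observable BCN is uniquely identifiable
\begin{itemize}
\item[\rm(i)] from any single sample, if it is controllable;
\item[\rm(ii)] from multiple samples, if $P_0=\Delta_{2^n}$.
\end{itemize}
\end{corollary}

\begin{proof}
In both cases the network is set-$P_0$ controllable.
\end{proof}

This completes the proof of the four theorems. The rest of the section concerns
smaller data sets, explicit reconstruction and necessity.

The set $E_{4^n-1}$ is very large when $m\ge1$. If suitable inputs are known,
the same count of rows and columns applies to far fewer experiments. Conditions
of the following kind are familiar in conformance testing
\cite{Vas,Chow,DEY,SP}.

\begin{proposition}\label{small}
Let $E\subseteq D$ be sets of experiments such that
\begin{itemize}
\item[\rm(a)] for every state $x$ and input $u$, some $e\in E$ has $x(e)=x$ and
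  $eu\in E$;
\item[\rm(b)] if $e,e'\in E$ and $x(e)\ne x(e')$, then some input sequence $w$
  has $ew,e'w\in D$ and $y(ew)\ne y(e'w)$.
\end{itemize}
Then $D$ identifies BCN \eqref{bcn}.
\end{proposition}

\begin{proof}
Given a model that fits $D$, define $G$ as before, using only the experiments
in $E$. Each column contains a $1$ by (a). Each row contains at most one by
(b), because $\hx(e)=\hx(e')$ forces $\hy(ew)=\hy(e'w)$. So $G$ is a
permutation matrix and $\hx(e)=Gx(e)$ on $E$. For $x,u,e$ as in (a),
\[
\hF u(Gx)=\hx(eu)=Gx(eu)=G(Fux),\qquad \hH Gx=\hy(e)=y(e)=Hx.\qedhere
\]
\end{proof}

The three BCN data sets of \cite{WFC} satisfy (a) and (b). For a single sample,
let $E$ consist of the prefixes of their covering input sequence. For a set
controllable network, let it consist of the prefixes of their steering
sequences extended by one arbitrary input. For $P_0=\Delta_{2^n}$, let $E=E_1$.
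Then (a) holds by construction, and (b) holds because every member of $E$ is
followed by every sequence of an O1-test, with all outputs recorded. Thus the
present method needs no more data than theirs.

The search through all models can also be avoided. The following procedure is a
plain form of the tables of Gold \cite{Gold} and Angluin \cite{Angluin}, and is
close to the data arrays of \cite{WFC}. It is given no test sequences in
advance.

\begin{algorithm}[Identify $(F,H)$ from the samples]\label{alg}
Start with $L=0$.
\begin{description}
\item[Step 1:] Record $y$ on $E_{2L+1}$. For $e\in E_{L+1}$, let $r(e)$ be the
  list of outputs $y(ew)$, indexed by the input sequences $w$ of length at
  most $L$.
\item[Step 2:] If $r$ takes $2^n$ different values on $E_L$, choose
  $e_1,\ldots,e_{2^n}\in E_L$ attaining them. Otherwise increase $L$ by one and
  return to Step 1.
\item[Step 3:] Put $\hH\delta_{2^n}^i=y(e_i)$, and put
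  $\hF u\delta_{2^n}^i=\delta_{2^n}^j$ where $r(e_iu)=r(e_j)$.
\end{description}
\end{algorithm}

Under the hypotheses of Theorem \ref{main}, Step 2 succeeds once $L$ is large
enough to reach every state and to separate every two states. Since $r(e)$
depends only on $x(e)$, the states $x(e_i)$ are then all the $2^n$ states, and
$r(e)=r(e_j)$ holds exactly when $x(e)=x(e_j)$. So Step 3 returns $(F,H)$ with
$x(e_i)$ renamed $\delta_{2^n}^i$.

\begin{example}
The network $F=\delta_4[2~4~1~1~2~3~2~2]$, $H=\delta_2[2~1~1~2]$ of \cite{CZ}
is identified in \cite{WFC} as $\hF=\delta_4[2~3~1~1~2~4~2~2]$,
$\hH=\delta_2[2~1~2~1]$. Start both at $\delta_4^1$, and write $(i,j)$ for the
pair of model state $\delta_4^i$ and network state $\delta_4^j$. The linked
pairs are as follows.
\[
\begin{array}{c|cccc}
\text{pair}&(1,1)&(2,2)&(3,4)&(4,3)\\ \hline
\text{successor under }\delta_2^1&(2,2)&(3,4)&(1,1)&(1,1)\\
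\text{successor under }\delta_2^2&(2,2)&(4,3)&(2,2)&(2,2)\\
\text{common output}&\delta_2^2&\delta_2^1&\delta_2^2&\delta_2^1
\end{array}
\]
They form the matrix $G=\delta_4[1~2~4~3]$, which carries $(F,H)$ to
$(\hF,\hH)$.
\end{example}

Neither hypothesis of Theorem \ref{main} can be dropped.

\begin{proposition}\label{converse}
If BCN \eqref{bcn} is uniquely identifiable in the sense of Definition
\ref{ident}, then it is set-$P_0$ controllable and O1-observable.
\end{proposition}

\begin{proof}
Changing exactly one column of $H$ changes the number of states with some given
output, so the result is not of the form $HG^{\mathrm T}$. It is therefore
enough to find a model with such an $\hH$ that fits every experiment.

If a state $\bar x$ is never reached, change its output and keep everything
else.

If O1-observability fails, write $x\sim\bar x$ when $x$ and $\bar x$ produce
the same outputs in \eqref{bcn} under all input sequences. This equivalence
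relation is preserved by every input. Choose $x\sim\bar x$ with $x\ne\bar x$.
Replace $\bar x$ by $x$ wherever it occurs as a column of $F$ or as an initial
state, and change the output of $\bar x$. By induction on the length of $e$,
this model satisfies $\hx(e)\sim x(e)$ and $\hx(e)\ne\bar x$. Hence
$\hy(e)=H\hx(e)=y(e)$.
\end{proof}

\begin{remark}
It is observed in \cite{WFC} that the unobservable BN with
$F=\delta_4[3~3~4~4]$ and $H=\delta_2[1~1~2~1]$ can be identified. The argument
there uses extra information, namely which output sequence is shared by two
states, so it does not conflict with Proposition \ref{converse}. With that
information, two states produce $\delta_2(1,2,1,1,\ldots)$, one produces
$\delta_2(2,1,1,\ldots)$ and one produces $\delta_2(1,1,\ldots)$. Deleting the
first term of any of these leaves a sequence produced by exactly one state,
which determines $F$. Without that information, the model $\hF=F$,
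$\hH=\delta_2[1~2~2~1]$ also fits all data, once every sample starting at
$\delta_4^2$ is moved to $\delta_4^1$. Extra information only removes models,
so it never invalidates Theorem \ref{main}.
\end{remark}

\begin{remark}
The length $4^n$ was chosen because it costs one sentence to prove. Moore
\cite{Moore} showed that if two states of a machine with $N$ states can be
separated, then an input sequence of length at most $N-1$ separates them. Apply
this to the disjoint union of the network and the model. A model that fits
$E_{2^{n+1}-1}$ then fits every experiment, so $4^n$ may be replaced by
$2^{n+1}$ in Theorems \ref{bnthm} and \ref{main}.
\end{remark}

Table \ref{tab} lists what each approach constructs on the way to
identification from finite data.

\begin{table}[ht]
\centering\small
\begin{tabular}{l|l|c}
\hline
Approach & Objects constructed & Inputs fitted to the system\\
\hline
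Wang, Feng and Cheng \cite{WFC} & O1-test, covering inputs, & yes\\
 & data arrays, state sequence & \\
Conformance testing \cite{Vas,Chow} & transition cover, & yes\\
 & separating sequences & \\
Minimal machines \cite{Moore,Nerode} & canonical automaton, & no\\
 & chain of partitions & \\
Theorem \ref{main} & matrix of linked pairs & no\\
\hline
\end{tabular}
\caption{Ingredients of the different proofs.}\label{tab}
\end{table}

\section{Conclusions}

For divisible samples and a known number of nodes, the identification theorems
of Wang, Feng and Cheng follow from a count in one square matrix. Set
controllability is a condition on its columns, O1-observability gives a
condition on its rows, and the matrix itself is the coordinate transformation.
Without further information both hypotheses are necessary.

Two matters are not addressed here. The experiments fixed in advance are
numerous, and no improvement in the cost of identification is claimed. Also,
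Proposition \ref{converse} does not say which unobservable networks become
identifiable when more is known, for instance that the samples start in
pairwise different states.

\end{document}
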